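\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{result}{Result}[section]
\newtheorem{cor}{Corollary}[result]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\title{How far can correlated effects reduce the type II error\\ in multiple testing? Sharp spectral thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test $n$ hypotheses in a normal scale mixture where both the errors and the effects have known correlation matrices. Each effect is a signal of scale $\tau$ with probability $p$, which is bounded away from one. The expected number of false rejections may be at most $\alpha n(1-p)$. Under equicorrelation, Roy and Bhandari found a type II error of order $1/\tau$ for the conditional Neyman--Pearson test. We bound the error of the best rule for arbitrary correlation matrices, uniformly in $n$. If the correlation matrix of the effects has rank at most $\gamma np$ for a fixed $\gamma<\alpha$, an explicit rule has type II error at most $Cp^{-1}e^{-c\tau^2}$. In the other direction, suppose the error correlation matrix has eigenvalues bounded away from zero. Then no rule does better than $ce^{-C\tau^2}$. Nor does any rule beat the order $1/\tau$ if a proportion $p+\gamma(1-p)$ of the eigenvalues for the effects is bounded away from zero, for a fixed $\gamma>\alpha$. Examples show that neither threshold can be moved. The bounds also cover matrices that are only close to low rank.
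\end{abstract}

\section{Introduction:}
Dependence can enter a multiple testing problem through the errors of measurement or through the effects being measured. Optimality theory has mostly dealt with the errors. Bogdan et al.\ (2011) defined asymptotic Bayes optimality under sparsity for independent normal mixtures. Roy \& Bhandari (2024) extended it to exchangeable statistics, and Ghosh \& Chakrabarti (2026) to one-factor errors with independent effects. Kotekal \& Gao (2021) found minimax detection rates under equicorrelated errors. Rabinovich et al.\ (2020) gave lower bounds on false discovery and non-discovery rates, including a model with separate common factors for nulls and signals. In a general dependent two-group model the optimal rule thresholds posterior probabilities (Xie et al., 2011; Heller \& Rosset, 2021), but this description does not tell us how large its error is.

Our starting point is Roy \& Bhandari (2020), where the errors have a common correlation $\rho_1$ and the effects have a common correlation $\rho_2$. They condition on the two common factors and apply the Neyman--Pearson lemma at conditional level $\alpha$. For $\rho_2<1$ and $\tau\to\infty$, the expected type II error is
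\begin{equation}\label{rb}
\frac{2z_{\alpha/2}\sqrt{\sigma_\epsilon^2(1-\rho_1)+\sigma_0^2(1-\rho_2)}}{\tau\sqrt{2\pi}}+o(1/\tau).
\end{equation}
They use this as the benchmark of asymptotic optimality. According to \eqref{rb}, correlation among the effects never changes the rate. When the null effects vanish ($\sigma_0=0$), it does not even change the constant.

In this paper we ask how far one can go below \eqref{rb} when the level is imposed on the expected number of false rejections, without conditioning on the factors. We allow both correlation matrices to be arbitrary. Result \ref{main} gives an upper and a lower bound of the form
\[
\frac1\tau\exp\Big(-\frac{\text{constant}}{\lambda+\tau^{-2}}\Big),
\]
where $\lambda$ is an eigenvalue of the correlation matrix of the effects. The upper bound has an extra factor $1/p$ and uses the eigenvalue at a position just below $\alpha np$. The lower bound assumes nondegenerate errors and uses the eigenvalue at a position just above $np+\alpha n(1-p)$. Result \ref{sharp} shows that both positions are best possible. In the equicorrelated model with $0\le\rho_1<1$, $0\le\rho_2\le1$ and $np>1/\alpha$, both bounds hold with $\lambda=1-\rho_2$. We know of no earlier bounds of this kind for correlated effects.

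\section{Model specification \& description of the problem:}
\subsection{Model specification:}
Let $\Sigma_1$ and $\Sigma_2$ be $n\times n$ correlation matrices, possibly singular. Let $\eps\sim N(0,\Sigma_1)$, $\theta\sim N(0,\Sigma_2)$ and $\eta_1,\dots,\eta_n\sim\text{Bernoulli}(p)$ be independent. We observe
\begin{equation}\label{model}
X_i=\sigma_\epsilon\eps_i+\sigma_i\theta_i,\qquad
\sigma_i=\begin{cases}\sigma_0&\text{if }\eta_i=0,\\ \sigma_\tau=\sqrt{\sigma_0^2+\tau^2}&\text{if }\eta_i=1.\end{cases}
\end{equation}
Here $\sigma_\epsilon>0$, $\sigma_0\ge0$, $\tau\ge1$ and $0<p\le p_0<1$. All parameters are known. Write $S=\{i:\eta_i=1\}$ for the set of signals and $\lambda_1\ge\dots\ge\lambda_n$ for the eigenvalues of $\Sigma_2$. The model of Roy \& Bhandari (2020) is the case in which both matrices are equicorrelated.

\subsection{Description of the problem:}
We test $H_{0i}:\eta_i=0$ for $i=1,\dots,n$. A rule accepts $H_{0i}$ with probability $a_i$, which may depend on all of $X$ and on auxiliary randomness. Put
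\[
\FP=\E\sum_{i\notin S}(1-a_i),\qquad \FN=\E\sum_{i\in S}a_i .
\]
For $0<\alpha<1$, the rule has \emph{level} $\alpha$ if $\FP\le\alpha n(1-p)$. The optimal type II error is
\[
\beta^*=\inf\{\FN/(np):\ \text{the rule has level }\alpha\}.
\]
This is the criterion of Spj\o tvoll (1972) and Storey (2007), averaged over the prior. In an exchangeable model we may symmetrise the rule, so $\beta^*$ is also the least type II error of an unconditional level $\alpha$ test of a single $H_{0i}$.

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\alpha,p_0,\sigma_\epsilon,\sigma_0$ and on the numbers $\gamma,\kappa$ in the statement at hand. In particular they do not depend on $n,p,\tau,\Sigma_1$ or $\Sigma_2$.

\section{Prediction from a random subset:}
The rate $1/\tau$ comes from signals whose $\theta_i$ happens to be near zero. Suppose that the visible signals allow us to predict $\theta_i$. We can then reject $H_{0i}$ whenever the prediction is small, and accept only when a signal at $i$ would have been large. This requires a prediction that is stable at most coordinates. The following tool provides one, with no condition on the eigenvectors of $\Sigma_2$.

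\begin{result}\label{sample}
Let $|T|\le n$, and let $V\subset\mathbb R^T$ be a subspace of dimension at most $r$. Let $S$ contain each element of $T$ independently with probability $p$. Let $\Lambda\ge2$ and $K=2\Lambda/p$. There is a set $\mathcal I\subset T\setminus S$, depending on $S$, such that $\|v_{\mathcal I}\|^2\le K\|v_S\|^2$ for all $v\in V$, and
\[
\E\,|T\setminus(S\cup\mathcal I)|\le\frac{1-p}{p}\Big(r+\frac{np+r}{\log(1+\Lambda)}\Big).
\]
\end{result}

The term $r(1-p)/p$ is the classical sampling bound for the number of vectors outside the span of a random subset (see G\"artner \& Welzl, 2001). The closest stable version is in Cohen et al.\ (2015), who bound leverage scores computed from a uniform sample. We need to control all of $\mathcal I$ at once, without a logarithmic loss in the dimension. The proof uses a matrix potential in the spirit of Batson et al.\ (2012) and Cohen et al.\ (2016).

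\section{Bounds on the optimal type II error:}
\begin{result}\label{main}
The following hold in model \eqref{model}.
\begin{enumerate}
\item Let $0\le\gamma<\alpha$ and $\lambda=\lambda_{\lfloor\gamma np\rfloor+1}$. For every $\Sigma_1$,
\[
\beta^*\le\frac C\tau\min\Big\{1,\ \frac1p\exp\Big(-\frac{c}{\lambda+\tau^{-2}}\Big)\Big\}.
\]
\item Let $\alpha<\gamma\le1$ and $\lambda=\lambda_{\lceil np+\gamma n(1-p)\rceil}$. If $\Sigma_1\succeq\kappa I$ with $\kappa>0$, then
\[
\beta^*\ge\frac c\tau\exp\Big(-\frac{C}{\lambda+\tau^{-2}}\Big).
\]
\end{enumerate}
\end{result}

\begin{cor}\label{factor}
Let $\Sigma_1\succeq\kappa I$ with $\kappa>0$. Let $\Sigma_2=\rho R+(1-\rho)I$, where $0\le\rho\le1$ and $R$ is a correlation matrix of rank at most $\gamma np$ for some $\gamma<\alpha$. Then
\[
\frac c\tau\exp\Big(-\frac{C}{1-\rho+\tau^{-2}}\Big)\le\beta^*\le\frac{C}{p\tau}\exp\Big(-\frac{c}{1-\rho+\tau^{-2}}\Big).
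\]
\end{cor}
Indeed, $\lambda_k=1-\rho$ for every $k>\gamma np$, so part 1 applies, and so does part 2 with its parameter equal to $1$.

\paragraph{Remarks:}
\begin{enumerate}
\item If $\Sigma_2$ has rank at most $\gamma np$ with $\gamma<\alpha$, part 1 gives $\beta^*\le Cp^{-1}e^{-c\tau^2}$. Part 2 gives $\beta^*\ge ce^{-C\tau^2}$ for every $\Sigma_2$. So with nondegenerate errors, no correlation among the effects can give an exponent of larger order than $\tau^2$.

\item Take $R=\mathbf 1\mathbf 1'$, $\rho=\rho_2$, $\kappa=1-\rho_1$ and $np\ge1/\gamma$ in the corollary. This is the equicorrelated model with $0\le\rho_1<1$. For fixed $p$ and $\rho_2<1$, the order $1/\tau$ cannot be improved. The coefficient of $1/\tau$, however, is $\exp(-\Theta(1/(1-\rho_2)))$ as $\rho_2\uparrow1$, while the coefficient in \eqref{rb} stays away from zero. There is no contradiction, since a test with conditional level $\alpha$ cannot move its level from one value of the factors to another.

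\item The gain is still present when the realised proportion of false positives is nearly constant. Let $\Sigma_1=I$, let $\Sigma_2$ be a direct sum of many copies of a fixed block, and apply our rule to each block separately. By the law of large numbers, the realised proportions of both kinds of error converge to the values that we bound.

\item The rule in part 1 is randomised. It needs eigendecompositions, least squares and one semidefinite programme. The constants produced by the proof are poor, and we make no claim about performance at moderate $\tau$.
\end{enumerate}

\section{Examples and sharpness of the thresholds:}
For a fixed $\Sigma_2$, the relevant quantity is the chance that a null coordinate is not determined by the signal coordinates:
\[
h(\Sigma_2)=\frac1n\sum_{i=1}^nP\big(\Var(\theta_i\mid\theta_S)>0\ \big|\ \eta_i=0\big).
\]
The variance is computed with the set $S$ held fixed. In coding theory, $h$ is the EXIT function of a linear code on an erasure channel (Ashikhmin et al., 2004).

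\begin{result}\label{fixed}
Fix all parameters other than $\tau$, with $\Sigma_1$ nonsingular, and let $\tau\to\infty$. If $h(\Sigma_2)>\alpha$, then $\beta^*\asymp1/\tau$. If $h(\Sigma_2)<\alpha$, then $\log(1/\beta^*)\asymp\tau^2$. The implied constants may depend on the fixed parameters.
\end{result}

For example, $\rho_2=1$ gives $h=(1-p)^{n-1}$. With $\alpha=0.05$ and $p=0.1$, the optimal error is then of order $1/\tau$ for $n\le29$, and exponentially small in $\tau^2$ for $n\ge30$. We do not treat the boundary case $h=\alpha$.

\begin{result}\label{sharp}
Fix $p$ and take $\Sigma_1=I$. Here the constants may depend on $p$, but not on $n$ or $\tau$.
\begin{enumerate}
\item For every $\gamma>\alpha$, there are arbitrarily large $n$ and matrices $\Sigma_2$ of rank at most $\gamma np$ such that $\beta^*\ge c/\tau$ for all $\tau\ge1$.
\item For every $0\le\gamma<\alpha$, there are arbitrarily large $n$ and matrices $\Sigma_2$ with $\lambda_{\lceil np+\gamma n(1-p)\rceil}\ge c$ such that $\beta^*\le Ce^{-c\tau^2}$ for all $\tau\ge1$.
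\end{enumerate}
Hence part 1 of Result \ref{main} fails for $\gamma>\alpha$, and part 2 fails for $\gamma<\alpha$.
\end{result}

\section{Proofs:}
\subsection{Proof of Result \ref{sample}}
\begin{proof}
Choose vectors $u_j\in\mathbb R^{\dim V}$ with $V=\{(u_j'y)_{j\in T}:y\in\mathbb R^{\dim V}\}$, and put $G_A=\sum_{j\in A}u_ju_j'$. We need $G_{\mathcal I}\preceq KG_S$. We reveal membership in $S$ one index at a time, in two stages.

\paragraph{Stage 1: finding a basis of large volume.}
Let $R$ be the set of unrevealed indices and $B$ the set of revealed members of $S$. The vectors indexed by $B$ will stay linearly independent. Put $H=G_B+pG_R$, let $\mathcal H$ be its range, and let $k=\dim\mathcal H-|B|$. Working on $\mathcal H$, put $x_j=H^{-1/2}u_j$ for $j\in B\cup R$. Let $D$ be the Gram determinant of $(x_j)_{j\in B}$, with $D=1$ when $B$ is empty. Let $t_j$ be the distance from $x_j$ to the span of these vectors.

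The matrix $\sum_Bx_jx_j'+p\sum_Rx_jx_j'$ is the identity on $\mathcal H$. Therefore
\[
p\sum_{j\in R}t_j^2=k,\qquad p\sum_{j\in R}(1+\|x_j\|^2)\le np+r .
\]
As long as $k>0$, we can thus choose and reveal an index $j\in R$ with $t_j^2/(1+\|x_j\|^2)\ge k/(np+r)$. There are two cases.
\begin{itemize}
\item If $j\in S$, then $H$ increases by $(1-p)u_ju_j'$ and $k$ falls by one. The determinant $D$ is multiplied by $t_j^2/(1+(1-p)\|x_j\|^2)\ge k/(np+r)$.
\item If $j\notin S$, then $H$ decreases and $k$ does not increase. Also $D$ does not decrease, because $u'H^{-1}u=\sup_y(2u'y-y'Hy)$ for every $u$ in the span of $(u_i)_{i\in B}$.
\end{itemize}
Stop when $k=0$. The values of $k$ at which members of $S$ were found are distinct positive integers, and $B$ now indexes a basis of $\mathcal H$. Taking determinants on $\mathcal H$, we get
\begin{equation}\label{vol}
\frac{\det G_B}{\det H}=D\ge\frac{|B|!}{(np+r)^{|B|}}\ge e^{-(np+r)} .
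\end{equation}
Each revealed index belongs to $S$ with conditional probability $p$, and $|B|\le r$. So the expected number of revealed non-members is at most $r(1-p)/p$.

\paragraph{Stage 2: covering the rest.}
Keep $H$ and $\mathcal H$ as they were at the end of Stage 1. Start with $M=G_B$ and $\mathcal I=\emptyset$. For each remaining $j$ in turn, compute $\ell_j=u_j'M^{-1}u_j$ and then reveal $j$. If $j\in S$, add $u_ju_j'$ to $M$. If $j\notin S$ and $\ell_j\le\Lambda$, put $j$ in $\mathcal I$ and subtract $u_ju_j'/K$ from $M$. Otherwise do nothing.

Since $\Lambda/K\le1/2$, the matrix $M$ stays positive definite on $\mathcal H$. Its final value is $G_S-G_{\mathcal I}/K$, so $G_{\mathcal I}\preceq KG_S$.

When $\ell_j\le\Lambda$, the conditional expected increase of $\log\det M$ is
\[
p\log(1+\ell_j)+(1-p)\log(1-\ell_j/K)\ge p\ell_j/\Lambda-2\ell_j/K=0 .
\]
When $\ell_j>\Lambda$, it is at least $p\log(1+\Lambda)$. Given Stage 1 we have $\E G_S=H$, so by concavity the final value of $\log\det M$ has expectation at most $\log\det H$. With \eqref{vol}, this gives
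\[
p\log(1+\Lambda)\,\E\#\{j:\ell_j>\Lambda\}\le np+r.
\]
Each such $j$ lies outside $S$ with conditional probability $1-p$. Adding the contributions of the two stages proves the result.
\end{proof}

\subsection{Proof of Result \ref{main}, part 1}
\begin{proof}
Divide $X$ by $\sigma_\tau$. Put $\tilde\eps=(\sigma_\epsilon/\sigma_\tau)\eps$, $d_j=\sigma_j/\sigma_\tau$ and $d_0=\sigma_0/\sigma_\tau$, and define
\[
Y=\theta+\tilde\eps,\qquad N=d_0\theta+\tilde\eps .
\]
Then $X_j=Y_j$ for $j\in S$ and $X_j=N_j$ otherwise, and $(Y,N)$ is independent of $S$. Let $\nu^2=\Var N_j$, so that $c/\tau\le\nu\le C/\tau$.

We use two bounds for a normal variable $Z$ with variance $s^2$. First, $P(|Z|\le x)\le0.8x/s$. Second, $P(|Z-\E Z|>x)\le e^{-x^2/(2s^2)}$. In particular, the marginal test that rejects when $|X_i|>z_{\alpha/2}\nu$ gives
\begin{equation}\label{marg}
\beta^*\le C\nu .
\end{equation}
Set
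\[
w^2=\lambda+\nu^2,\qquad \delta=\frac{(\alpha-\gamma)(1-p_0)}{15},\qquad \Lambda=e^{2/\delta},\qquad K=\frac{2\Lambda}p,\qquad q=e^{-\delta^2/(8w^2)} .
\]
Until the last step we assume $w\le w_0$, where $w_0\le1/2$ is a sufficiently small constant.

\paragraph{Step 1: splitting the data.}
Let $P_2$ project onto the top $\lfloor\gamma np\rfloor$ eigenvectors of $\Sigma_2$. Let $P_1$ project onto the eigenvectors of $\Sigma_1$ with eigenvalue above $1/(\delta p)$. There are at most $\delta np$ of the latter. So the sum $V$ of the two ranges has dimension at most $(\gamma+\delta)np\le np$.

Draw $\zeta\sim N(0,I)$ and put
\[
U=P_2\theta+P_1\tilde\eps\in V,\qquad W=Y-U+w\zeta .
\]
The vectors $U$ and $W$ are independent, and $\Var U_i\ge1-\lambda\ge3/4$. The covariance matrix $\Gamma$ of $W$ satisfies
\[
\Gamma_{jj}\le2w^2,\qquad \|\Gamma\|\le2w^2/(\delta p).
\]
Draw $\xi\sim N(0,\Gamma)$ and put $X^\pm=X+w\zeta\pm\xi$ and $W^\pm=W\pm\xi$. Then $U,W^+,W^-$ and $S$ are independent, and $X_j^\pm=U_j+W_j^\pm$ for $j\in S$. This way of separating selection from estimation is known as data fission (Tian \& Taylor, 2018; Leiner et al., 2025).

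\paragraph{Step 2: a preliminary rule.}
For $A\subset\{1,\dots,n\}$, let $\omega(A)\in[0,1]^n$ maximise $\sum_i\omega_i$ subject to
\begin{equation}\label{sdp}
\omega_j=0\ \text{ for } j\in A,\qquad \sum_i\omega_iv_i^2\le K\|v_A\|^2\ \text{ for all }v\in V .
\end{equation}
Let $L_Ax$ be the vector of least norm among those $v\in V$ that minimise $\|(x-v)_A\|$. The map $L_A$ is linear and depends only on $x_A$. By \eqref{sdp},
\begin{equation}\label{stab}
\sum_i\omega_i(A)(L_Ax)_i^2\le K\|x_A\|^2,\qquad (L_Av)_i=v_i\ \text{ if }v\in V\text{ and }\omega_i(A)>0 .
\end{equation}
For a fixed set $A$, let $s_i^2(A)=\Var(L_AW^-)_i$. Then \eqref{stab} gives $\sum_i\omega_is_i^2\le4Kw^2|A|$. Put $C_0=8\Lambda/\delta$ and $\bar\omega_i=\omega_i\ind\{s_i^2\le C_0w^2\}$. It follows that
\begin{equation}\label{trim}
\sum_i\big(\omega_i(A)-\bar\omega_i(A)\big)\le\delta|A|/p .
\end{equation}
The preliminary rule is
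\[
J=\{j:|X_j^+|>\delta\},\qquad \hat U=L_JX^-,\qquad a_i=\bar\omega_i(J)\,\ind\{|\hat U_i|>4\delta\}.
\]

\paragraph{Step 3: prediction errors are rare.}
Let $\mathcal E=\sum_i\bar\omega_i(J)\ind\{|\hat U_i-U_i|>2\delta\}$. We claim that
\begin{equation}\label{err}
\E\mathcal E\le Cnp^{-2}e^{-c/w^2}.
\end{equation}
Put $T=\{j:|U_j+W_j^+|>\delta\}$, $J_0=S\cap T$ and $F=J\setminus S$. Then $J=J_0\cup F$, and $J_0$ is independent of $W^-$. Since $N_j+w\zeta_j+\xi_j$ has variance at most $4w^2$, we have $P(j\in F)\le q$.

Let $g_j=(N_j-Y_j)\ind\{j\in F\}$. We have $|N_j-Y_j|\le|\theta_j|$, so the Cauchy--Schwarz inequality gives $\E\|g\|^2\le n\sqrt{3q}$. On $J$ we have $X^-=U+W^-+g$. Hence, by \eqref{stab}, $\hat U_i-U_i=(L_JW^-)_i+(L_Jg)_i$ whenever $\bar\omega_i(J)>0$. Define
\[
f_A=\Big(\sum_i\bar\omega_i(A)\big(|(L_AW^-)_i|-\delta\big)_+^2\Big)^{1/2}.
\]
If $|x+y|>2\delta$, then $(|x|-\delta)_++|y|>\delta$. Using \eqref{stab} again, we obtain
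\begin{equation}\label{split}
\mathcal E\le2\delta^{-2}\big(f_J^2+K\|g\|^2\big).
\end{equation}

It remains to bound $\E f_J^2$. The difficulty is that $F$ may depend on $W^-$. First fix $A$. A centred normal $Z$ with variance $s^2$ satisfies $\E(|Z|-\delta)_+^2\le2s^2e^{-\delta^2/(2s^2)}$. So
\[
\E f_A^2\le m^2:=2nC_0w^2e^{-\delta^2/(2C_0w^2)}.
\]
By \eqref{stab}, $f_A$ is a $\sqrt K$-Lipschitz function of $W^-$. Put $\ell^2=4Kw^2/(\delta p)$, which is at least $K\|2\Gamma\|$. Gaussian concentration gives $P(f_A>m+x)\le e^{-x^2/(2\ell^2)}$ for $x\ge0$. Thus $\Xi_A=(f_A-m)_+^2/(4\ell^2)$ satisfies $\E e^{\Xi_A}\le2$.

Now we sum over the possible values of $F$. Pointwise,
\[
\Xi_J\ind\{F\ne\emptyset\}\le|F|\log\frac1q+\log\Big(1+\sum_{A\ne\emptyset}q^{|A|}e^{\Xi_{J_0\cup A}}\Big).
\]
By Jensen's inequality and the independence of $J_0$ and $W^-$, the last term has expectation at most $\log(2(1+q)^n-1)$. This is at most $2nq$, because $2x-1\le x^2$. Since $f_J^2\le f_{J_0}^2+2m^2+8\ell^2\,\Xi_J\ind\{F\ne\emptyset\}$, we get
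\[
\E f_J^2\le3m^2+8\ell^2nq\big(\log(1/q)+2\big).
\]
Together with \eqref{split} and $\ell^2\le Cp^{-2}$, this proves \eqref{err}.

\paragraph{Step 4: the errors of the preliminary rule.}
Suppose $i\in S$ and $a_i>0$. Then $i\notin J$, so $|U_i+W_i^+|\le\delta$. Either $|W_i^+|>\delta$, which has probability at most $q$, or $|U_i|\le2\delta$ and hence $|\hat U_i-U_i|>2\delta$. Therefore
\begin{equation}\label{fn}
\FN\le nq+\E\mathcal E\le Cnp^{-2}e^{-c/w^2}.
\end{equation}
For the false rejections, with all weights evaluated at $J$,
\begin{equation}\label{five}
\sum_{i\notin S}(1-a_i)\le|F|+\sum_{i\notin J}(1-\omega_i)+\sum_i(\omega_i-\bar\omega_i)+\#\{i:|U_i|\le6\delta\}+\mathcal E .
\end{equation}
The set $T$ is independent of $S$, and $\E|T^c|\le\delta n$. Given $T$, apply Result \ref{sample} to the restriction of $V$ to $T$, with $r=(\gamma+\delta)np$ and the sample $J_0$. Since $J_0\subset J$, the indicator of $\mathcal I\setminus J$ is feasible in \eqref{sdp} for $A=J$. Hence
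\[
\E\sum_{i\notin J}(1-\omega_i)\le\E|T^c|+\E|T\setminus(S\cup\mathcal I)|\le\delta n+(\gamma+2\delta)n(1-p).
\]
By \eqref{trim}, the third term of \eqref{five} has expectation at most $\delta n+\delta nq/p$. The fourth has expectation at most $6\delta n$. So
\begin{equation}\label{fp}
\FP\le\gamma n(1-p)+10\delta n+Cnp^{-2}e^{-c/w^2}.
\end{equation}

\paragraph{Step 5: recovering the factor $1/\tau$.}
We now construct a rule with
\begin{equation}\label{final}
\FP\le\gamma n(1-p)+14\delta n+C_1np^{-2}e^{-c_1/w^2},\qquad \FN\le Cn\nu p^{-3}w^{-3}e^{-c/w^2},
\end{equation}
for constants $c_1,C_1$. If $\nu>pw$, the preliminary rule already satisfies \eqref{final}. So assume $\nu\le pw$. Put $z=\delta^{-1/2}$, so that $P(|N_i|>z\nu)\le\delta$. Define
\[
\chi_i=\min_{b\in\mathbb R^n}\big\{\Var(\theta_i-b'\theta)+\|b\|^2\big\}.
\]
The minimiser $b_i$ is the $i$th column of $\Sigma_2(\Sigma_2+I)^{-1}$. This matrix has norm at most one, so $\sum_ib_i'\Sigma_1b_i\le n$. We divide the indices into three deterministic classes.

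\emph{(a) $\chi_i\ge p^2w^4$.} Accept $H_{0i}$ with probability $a_i\ind\{|X_i|\le z\nu\}$. This adds at most $\delta$ to the probability of a false rejection at $i$.

The variable $a_i$ is a function of $(X+w\zeta,\xi)$. Fix $\eta$ and let $D_\eta=\operatorname{diag}(d_1,\dots,d_n)$. Conditioning in addition on $\tilde\eps$ shows that
\[
\Var(Y_i\mid X+w\zeta,\xi)\ge\min_b\big\{\Var(\theta_i-b'D_\eta\theta)+w^2\|b\|^2\big\}\ge w^2\chi_i\ge p^2w^6 .
\]
Here we used $w\le1$ and $\|D_\eta b\|\le\|b\|$. The conditional law of $Y_i$ is normal. So the probability of missing a signal at $i$ is at most $z\nu/(pw^3)$ times its value for the preliminary rule.

\emph{(b) $\chi_i<p^2w^4$ and $b_i'\Sigma_1b_i\le1/\delta$.} Let $\bar d=\E d_j\ge p$ and $Z_i=b_i'X/\bar d$. Accept $H_{0i}$ if and only if $|X_i|\le z\nu$ and $|Z_i|>\delta$. We have
\[
\Delta_i:=Z_i-Y_i=(b_i'\theta-\theta_i)+\big(b_i'\tilde\eps/\bar d-\tilde\eps_i\big)+\sum_jb_{ij}(d_j-\bar d)\theta_j/\bar d .
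\]
Given $\eta$, the pair $(\Delta_i,Y_i)$ is centred normal. The first two terms have standard deviation at most $Cw$, since $\nu\le pw$.

Let $\psi(\eta)$ be the conditional standard deviation of the third term. Then $\E\psi^2\le\|b_i\|^2/p^2\le w^4$, and changing $\eta_j$ changes $\psi$ by at most $|b_{ij}|/p$. McDiarmid's inequality gives $P(\psi>w^2+w)\le e^{-2/w^2}$. Off this event, $\Var(\Delta_i\mid\eta)\le Cw^2$. A false rejection at $i$ therefore has probability at most
\[
P(|N_i|>z\nu)+P(|Y_i|\le2\delta)+P(|\Delta_i|>\delta)\le3\delta+2e^{-c/w^2}.
\]

To miss a signal at $i$ we need $|Y_i|\le z\nu$, which has probability at most $z\nu$ for each $\eta$. Given $Y_i=y$ and an $\eta$ with $\psi\le w^2+w$, the variable $\Delta_i$ is normal with variance at most $Cw^2$, and its mean is at most $Cw|y|$ in absolute value. If $|y|\le z\nu$ and $w_0$ is small, then $(1+Cw)|y|\le\delta/2$. So $|Z_i|>\delta$ has conditional probability at most $e^{-c/w^2}$. The probability of a miss at $i$ is thus at most $2z\nu e^{-c/w^2}$.

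\emph{(c) The remaining indices.} There are at most $\delta n$ of them, and we always reject their hypotheses.

Summing over the three classes and using \eqref{fn} and \eqref{fp} proves \eqref{final}.

\paragraph{Step 6: conclusion.}
Suppose that $w\le w_0$ and $C_1p^{-2}e^{-c_1/w^2}\le\delta$. By the choice of $\delta$, the rule in \eqref{final} has level $\alpha$. Hence $\beta^*\le C\nu p^{-4}e^{-c_2/w^2}$ for a constant $c_2\in(0,c_1]$.

If either condition fails, then $p^{-4}e^{-c_2/w^2}$ is bounded below by a constant, and \eqref{marg} gives the same inequality. So in all cases
\[
\beta^*\le C\nu\min\{1,p^{-4}e^{-c_2/w^2}\}\le C\nu\min\{1,p^{-1}e^{-c_2/(4w^2)}\}.
\]
Since $\nu\le C/\tau$ and $w^2\le C(\lambda+\tau^{-2})$, the proof is complete.
\end{proof}

\subsection{Proof of Result \ref{main}, part 2}
In this subsection $X$ has its original scale. For a fixed set $A$, let $\Theta_A$ be the conditional covariance matrix of $\theta$ given $\theta_A$. Put
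\[
\varrho=\sigma_0^2/(\kappa\sigma_\epsilon^2),\qquad \tilde\Theta_A=\Theta_A(I+\varrho\Theta_A)^{-1}.
\]

\begin{lemma}\label{low}
Let $\Sigma_1\succeq\kappa I$, $u\ge0$ and $\delta>0$. Suppose that
\[
\E\#\{i\notin S:(\tilde\Theta_S)_{ii}\ge u\}\ge(\alpha+\delta)n(1-p).
\]
Then $\beta^*\ge c\tau^{-1}\exp(-C/(u+\tau^{-2}))$, where $c,C$ depend only on $\delta,\kappa,\sigma_\epsilon,\sigma_0$.
\end{lemma}
\begin{proof}
Fix $i$ and a set $A\not\ni i$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $X$ given $S=A$ and given $S=A\cup\{i\}$. The vector $X_{-i}$ has the same law under both. Under $\mathbb P_k$, the conditional law of $X_i$ given $X_{-i}$ is $N(m_k,v_k)$, say.

Write $\eps=\sqrt\kappa\,\zeta+\eps'$ with $\zeta\sim N(0,I)$ independent of $\eps'$, and put $Z=\sigma_0\theta+\sigma_\epsilon\sqrt\kappa\,\zeta$. Then $X_{-i}$ is a function of $(\eps',\theta_A,Z_{-i})$, and $\zeta_i$ is independent of these variables and of $\theta$. Moreover, $\tilde\Theta_A$ is the conditional covariance of $\theta$ given $(\theta_A,Z)$. Hence
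\[
v_0\ge\kappa\sigma_\epsilon^2,\qquad \kappa\sigma_\epsilon^2+\tau^2(\tilde\Theta_A)_{ii}\le v_1\le C\tau^2 .
\]
Also $\E_0(X_i-m_1)^2\le C\tau^2$. By Markov's inequality, $(X_i-m_1)^2\le C\tau^2$ outside an event of $\mathbb P_0$-probability at most $\delta/2$. If $(\tilde\Theta_A)_{ii}\ge u$, then outside this event
\[
\frac{d\mathbb P_1}{d\mathbb P_0}\ge\sqrt{\frac{v_0}{v_1}}\exp\Big(-\frac{(X_i-m_1)^2}{2v_1}\Big)\ge b:=\frac c\tau\exp\Big(-\frac C{u+\tau^{-2}}\Big).
\]
So for every rule and every pair $(i,A)$,
\[
\E_1a_i\ge b\Big(\ind\{(\tilde\Theta_A)_{ii}\ge u\}-\E_0(1-a_i)-\delta/2\Big).
\]
Average over a uniform $i$, with $A$ distributed as $S\setminus\{i\}$. For a rule of level $\alpha$, this gives $\FN/(np)\ge b\delta/2$.
\end{proof}

\begin{proof}[Proof of part 2]
Let $k=\lceil np+\gamma n(1-p)\rceil$ and $\delta=(\gamma-\alpha)/2$. If $\lambda=0$, apply the lemma with $u=0$. Suppose then that $\lambda>0$, and note that $\lambda\le n/k\le1/\gamma$.

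The matrix $\Sigma_2-\Theta_S$ has rank at most $|S|$. So at least $k-|S|$ eigenvalues of $\Theta_S$ are $\lambda$ or more. It follows that $\tilde\Theta_S\succeq\lambda'\Pi$, where $\lambda'=\lambda/(1+\varrho/\gamma)$ and $\Pi$ is an orthogonal projection of rank at least $k-|S|$.

The diagonal entries of $\Pi$ lie in $[0,1]$, vanish on $S$, and sum to its rank. Therefore
\[
\#\{i\notin S:\Pi_{ii}\ge\delta\}\ge k-|S|-\delta(n-|S|).
\]
The right side has expectation at least $(\gamma-\delta)n(1-p)=(\alpha+\delta)n(1-p)$. Apply the lemma with $u=\delta\lambda'$.
\end{proof}

\subsection{Proof of Result \ref{fixed}}
\begin{proof}
Let $h>\alpha$. The matrices $\Theta_A$ and $\tilde\Theta_A$ have the same kernel, so their diagonal entries vanish together. Apply Lemma \ref{low} with $\delta=h-\alpha$ and with $u$ the least positive number among the $(\tilde\Theta_A)_{ii}$. This gives $\beta^*\ge c/\tau$, and \eqref{marg} gives the reverse bound.

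Now let $h<\alpha$. The lower bound on $\beta^*$ is part 2 of Result \ref{main}. For the upper bound, divide $X$ by $\sigma_\tau$ and use $N$ and $\tilde\eps$ as before. Whenever $i\notin A$ and $\Var(\theta_i\mid\theta_A)=0$, fix a vector $b_{iA}$ with $\theta_i=b_{iA}'\theta_A$. Let $B=1+\max\|b_{iA}\|_1$, $t=(\alpha-h)/(8n)$ and $J=\{j:|X_j|>t\}$. Accept $H_{0i}$ if and only if $i\notin J$, the vector $b_{iJ}$ is defined, and $|b_{iJ}'X_J|>3t$.

Let $\mathcal G$ be the event that all $|N_j|$ and all $|\tilde\eps_j|$ are at most $t/B$. It is independent of $S$, and $P(\mathcal G^c)\le Ce^{-c\tau^2}$. On $\mathcal G$ we have $J\subset S$, and $|b_{iJ}'X_J-\theta_i|\le t$ whenever $b_{iJ}$ is defined. A signal $i\notin J$ then has $|\theta_i|\le2t$, so its hypothesis is rejected. Thus the type II error is at most $P(\mathcal G^c)$.

If $\mathcal G$ holds and $\min_j|\theta_j|>4t$, then $J=S$, and every true null with $\Var(\theta_i\mid\theta_S)=0$ is accepted. The level is therefore at most $h+4nt+P(\mathcal G^c)$. This is below $\alpha$ for large $\tau$.
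\end{proof}

\subsection{Proof of Result \ref{sharp}}
\begin{proof}
For $1\le r\le m$, let $R_{m,r}$ be the Gram matrix of $m$ unit vectors in $\mathbb R^r$, any $r$ of which are linearly independent. Normalised points on the moment curve will do. Then
\[
h(R_{m,r})=P\big(\text{Binomial}(m-1,p)<r\big).
\]
As $m\to\infty$ with $r/m\to x$, this tends to $1$ if $x>p$ and to $0$ if $x<p$. Also $h(I)=1$. For a direct sum, $h$ is the average over the blocks, weighted by their sizes.

For part 1, choose $\alpha<y<\min(\gamma,1)$ and $p<x<1$ with $xy<\gamma p$. Let $m=\lceil yn\rceil$ and
\[
\Sigma_2=R_{m,\lceil xm\rceil}\oplus\mathbf 1_{n-m}\mathbf 1_{n-m}' .
\]
As $n\to\infty$, the rank divided by $n$ tends to $xy<\gamma p$, and $\liminf h\ge y>\alpha$.

For part 2, choose $\gamma<y<\alpha$ and $0<x<p$ with $y+(1-y)x>p+\gamma(1-p)$. Let $m=\lceil(1-y)n\rceil$ and
\[
\Sigma_2=I_{n-m}\oplus R_{m,\lceil xm\rceil}.
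\]
As $n\to\infty$, the rank divided by $n$ tends to $y+(1-y)x$, and $h\to y<\alpha$.

In each case fix one sufficiently large $n$, and take direct sums of copies of the resulting matrix. This preserves the ratio of rank to size and the least nonzero eigenvalue. In part 1, the hypothesis of Lemma \ref{low} holds with the same $u>0$ and $\delta$ for any number of copies. In part 2, apply the rule of Result \ref{fixed} to each copy, and enlarge $C$ to cover bounded $\tau$. The constants then do not depend on the number of copies.
\end{proof}

\section*{References:}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep0pt}
\item Ashikhmin, A., Kramer, G. \& ten Brink, S. (2004). Extrinsic information transfer functions: model and erasure channel properties. \emph{IEEE Trans. Inform. Theory} 50.
\item Batson, J., Spielman, D. \& Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41.
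\item Bogdan, M., Chakrabarti, A., Frommlet, F. \& Ghosh, J. K. (2011). Asymptotic Bayes-optimality under sparsity of some multiple testing procedures. \emph{Ann. Statist.} 39.
\item Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. \& Sidford, A. (2015). Uniform sampling for matrix approximation. \emph{ITCS}; arXiv:1408.5099.
\item Cohen, M. B., Musco, C. \& Pachocki, J. (2016). Online row sampling. \emph{APPROX/RANDOM}.
\item G\"artner, B. \& Welzl, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.} 25.
\item Ghosh, P. \& Chakrabarti, A. (2026). Asymptotic Bayes optimality of sparse multiple testing procedures under one-factor dependence. arXiv:2611.13928.
\item Heller, R. \& Rosset, S. (2021). Optimal control of false discovery criteria in the two-group model. \emph{J. R. Stat. Soc. B} 83.
\item Kotekal, S. \& Gao, C. (2021). Minimax rates for sparse signal detection under correlation. arXiv:2110.12966.
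\item Leiner, J., Duan, B., Wasserman, L. \& Ramdas, A. (2025). Data fission: splitting a single data point. \emph{J. Amer. Statist. Assoc.} 120.
\item Rabinovich, M., Jordan, M. I. \& Wainwright, M. J. (2020). Lower bounds in multiple testing: a framework based on derandomized proxies. arXiv:2005.03725.
\item Roy, R. \& Bhandari, S. K. (2020). Asymptotically optimal test for dependent multiple testing set up. arXiv:2001.02229.
\item Roy, R. \& Bhandari, S. K. (2024). Asymptotic Bayes' optimality under sparsity for exchangeable dependent multivariate normal test statistics. \emph{Statist. Probab. Lett.}, 110030.
\item Spj\o tvoll, E. (1972). On the optimality of some multiple comparison procedures. \emph{Ann. Math. Statist.} 43.
\item Storey, J. D. (2007). The optimal discovery procedure: a new approach to simultaneous significance testing. \emph{J. R. Stat. Soc. B} 69.
\item Tian, X. \& Taylor, J. (2018). Selective inference with a randomized response. \emph{Ann. Statist.} 46.
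\item Xie, J., Cai, T. T., Maris, J. \& Li, H. (2011). Optimal false discovery rate control for dependent data. \emph{Stat. Interface} 4.
\end{list}}
\end{document}
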